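# On the Hardest Dictionary for MMSE Denoising Under Sparse Representation Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bernoulli–Gaussian model, each atom of a dictionary enters the signal with probability $P$ and receives a Gaussian coefficient. A unitary dictionary is the easiest case to compute, because the Minimum-Mean-Squared-Error (MMSE) denoiser is then a scalar shrinkage. We ask whether it is also the case with the largest average error. We first show that, for every dictionary and noise level, the average MMSE error is at most $2+\sqrt{2/(\pi e)}\,\ln(1/P)$ times that of an oracle that knows the support. The leading constant, $0.484$, is within about 13% of the value $0.428$ reached by a unitary dictionary. We then close this gap in the sparse regime, which for tight frames means $k\ln(m/k)=o(n)$, with $k$ active atoms out of $m$ in dimension $n$. No incoherence is assumed. At signal-to-noise ratios of order $\ln(1/P)$, every limiting error curve is a mixture of rescaled unitary curves. The unitary dictionary is the hardest one exactly up to the peak of its curve, and no dictionary exceeds that peak. The proof rests on a dimension-free additivity theorem for the mutual information of signals whose covariance lies far below the noise level.

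**Keywords:** Sparse representations, MMSE, Unitary dictionary, Redundant dictionary, Oracle, Mutual information

## 1. Introduction

Denoising is the recovery of a signal $w\in\mathbb R^n$ from $y=w+v$, where $v$ is white Gaussian noise, here of unit variance. Sparse representation modeling assumes that $w=Dx$, for a known dictionary $D$ with $m$ atoms and a sparse vector $x$. In the Bernoulli–Gaussian version, each entry of $x$ is non-zero with probability $P$, and is then drawn from $\mathcal N(0,\rho)$. We write $k=Pm$ and $L=\ln(1/P)$.

The usual benchmark is an oracle that is told the support of $x$. The ratio of an estimator's error to the oracle's error is called its gain-factor. Turek, Yavneh, Protter and Elad [1] studied this ratio for unitary $D$, conditionally on $y$. They showed that the worst measurement gives a factor of about $2L+\ln(1+\rho)$, and left the average over $y$ for later study. For a unitary dictionary that average is a one-dimensional integral. A further question then arises: **is the unitary dictionary the hardest one to denoise, on average?**

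Two effects compete. Correlated atoms are harder to tell apart, and they interfere with one another. On the other hand, confusing two similar atoms changes the signal only a little.

Earlier results do not decide between them. Near-oracle guarantees for pursuit algorithms assume restricted isometry or low coherence [2, 3]. Exponential weighting achieves an error of order $k\ln(em/k)$ for every dictionary [4]. However, guarantees that are uniform in $x$ cannot have a leading constant below the orthogonal minimax value $2$ [5]. Orthogonal atoms maximize the mutual information between $x$ and $y$ (the matched-filter bound [6]). The error is a derivative of this information [7], and the direct argument again gives only the constant $2$. Exact formulas are known for large Gaussian random dictionaries [8], but they do not bound other dictionaries.

We prove three results. Put $\rho=2\tau L$. As $P\to0$, the unitary error is $(\Gamma(\tau)+o(1))kL$, for an explicit curve $\Gamma$ with a peak $\Gamma_*\approx0.428$ at $\tau_*\approx0.534$.

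1. For every dictionary, every $P$ and every $\rho$, the average gain-factor is at most $2-P+0.484L$ (Theorem 2).
2. For $\tau\le\tau_0\approx0.398$, the unitary dictionary is asymptotically the hardest of all dictionaries with normalized atoms (Theorem 4).
3. Among dictionaries with $PL\|D\|^2\to0$, the largest limiting value of the error divided by $kL$ is exactly $\Gamma(\min(\tau,\tau_*))$, for every $\tau$ (Theorem 8).

The third result needs control of the interference between atoms. Theorem 6 shows that independent signals with small covariance contribute almost additively to the mutual information, whatever their distributions. The closest statements we know concern interference from capacity-achieving codes [9, 10] and, in a discrete setting, the entropy of a union of independent random sets with small marginals [11, 12].

Section 2 sets up the model and computes the unitary curve. Section 3 gives the bounds that hold for all dictionaries. Section 4 treats the sparse regime, and Section 5 concludes. Appendix A proves two technical lemmas.

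## 2. Background

### 2.1. The Signal Model

Let $D$ have non-zero columns $d_1,\dots,d_m$. Let $x_i=b_i\sigma_i\zeta_i$, where $b_i\sim\mathrm{Bernoulli}(P_i)$, $\zeta_i\sim\mathcal N(0,1)$ and $v\sim\mathcal N(0,I)$ are all independent, with $P_i,\sigma_i>0$. The support is $S=\{i:b_i=1\}$. The model is *homogeneous* if $P_i=P$, $\sigma_i^2=\rho$ and $|d_i|=1$ for all $i$. Throughout, $|\cdot|$ is the Euclidean norm, $\|D\|$ is the operator norm, and $\zeta$ is a standard Gaussian scalar.

The average errors of the MMSE estimator and of the oracle are
$$\mathrm{MSE}(D)=\mathbb E\big|w-\mathbb E[w|y]\big|^2,\qquad \mathrm{MSE}_o(D)=\mathbb E\big|w-\mathbb E[w|y,S]\big|^2 .$$
For unitary $D$ these equal the errors in $x$. Put $a_i=\sigma_id_i$ and $C_S=I+\sum_{i\in S}a_ia_i^T$, and define
$$\ell_i=a_i^TC_{S\setminus\{i\}}^{-1}a_i,\qquad \kappa_i=a_i^TC_{S\cup\{i\}}^{-1}a_i=\frac{\ell_i}{1+\ell_i}.$$
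The covariance of $w$ given $(y,S)$ is $I-C_S^{-1}$, whose trace is $\sum_{i\in S}\kappa_i$. Since $\kappa_i$ is independent of $b_i$,
$$\mathrm{MSE}_o(D)=\sum_iP_i\,\mathbb E\kappa_i. \tag{1}$$

### 2.2. Errors and Information

Let $X$ be a square-integrable random vector, and let $Z$ be an independent standard Gaussian vector. Write
$$\hat X=\mathbb E[X|X+Z],\qquad \mathcal M(X)=\mathbb E|X-\hat X|^2,\qquad \mathcal I(X)=I(X;X+Z).$$
The I-MMSE relation [7] states that $s\mapsto\mathcal I(\sqrt sX)$ is concave, with derivative $\mathcal M(\sqrt sX)/(2s)$. Hence
$$\mathcal I(X)=\int_0^1\mathcal M(tX)\frac{dt}{t},\qquad \mathcal M(X)\le2\mathcal I(X)\le\mathbb E|X|^2. \tag{2}$$

The logarithm of the density of $X+Z$ with respect to that of $Z$ is the convex function
$$\phi_X(y)=\ln\mathbb E\exp\big(\langle X,y\rangle-|X|^2/2\big).$$
It satisfies $\nabla\phi_X(X+Z)=\hat X$. Put
$$\mathcal K(X)=\mathbb E\phi_X(X+Z)=\tfrac12\mathbb E|X|^2-\mathcal I(X).$$
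Let $X'$ be another vector, with $(X,X')$ independent of $Z$. Non-negativity of relative entropy gives
$$\mathbb E\phi_X(X'+Z)\le\mathcal K(X'). \tag{3}$$
By convexity, the left side is at least $\mathcal K(X)+\mathbb E\langle\hat X,X'-X\rangle$. Therefore
$$\mathcal I(X')-\mathcal I(X)\le\mathbb E\langle X-\hat X,X'-X\rangle+\tfrac12\mathbb E|X'-X|^2.$$
Cauchy–Schwarz and (2) now give a continuity estimate of the kind used in [10]:
$$\Big|\sqrt{2\mathcal I(X')}-\sqrt{2\mathcal I(X)}\Big|\le\big(\mathbb E|X'-X|^2\big)^{1/2}. \tag{4}$$

### 2.3. The Average Error – The Unitary Case

Consider the homogeneous model with unitary $D$. Let $\beta=D^Ty$, $c^2=\rho/(1+\rho)$ and $G=\sqrt{1-c^2}\,P/(1-P)$. By [1], the posterior probability $g_i$ that $i\in S$ satisfies $1-g_i=(1+Ge^{c^2\beta_i^2/2})^{-1}$. The conditional error is $\sum_i[c^2g_i+c^4\beta_i^2g_i(1-g_i)]$. Given $i\in S$, we have $\beta_i\sim\mathcal N(0,1+\rho)$, so averaging gives
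$$\mathrm{MSE}(D)=kc^2\Big(1+\rho\,\mathbb E\frac{\zeta^2}{1+Ge^{\rho\zeta^2/2}}\Big).$$
Fix $\tau>0$, set $\rho=2\tau L$, and let $P\to0$. Then $\ln(1/G)=(1+o(1))L$. By dominated convergence,
$$\frac{\mathrm{MSE}(D)}{kL}\to\Gamma(\tau):=2\tau\,\mathbb E\big[\zeta^2\mathbf 1_{\{\tau\zeta^2<1\}}\big]=\mathbb E\big[(\zeta^2-1)\min(\tau\zeta^2,1)\big]. \tag{5}$$
The last equality is Stein's identity, $\mathbb E[\zeta F'(\zeta)]=\mathbb E[(\zeta^2-1)F(\zeta)]$. By (2), also
$$\frac{\mathcal I(w)}{kL}\to\Psi(\tau):=\mathbb E\min(\tau\zeta^2,1),\qquad\text{where }\ \Gamma(\tau)=2\tau\Psi'(\tau). \tag{6}$$

Let $F_3$ be the $\chi^2_3$ distribution function. Then $\Gamma(\tau)=2\tau F_3(1/\tau)$ and $\Gamma''(\tau)=2\tau^{-3}F_3''(1/\tau)$. So $\Gamma$ is strictly concave on $(0,1)$, strictly convex on $(1,\infty)$, and tends to zero at both ends. It therefore has a unique maximizer $\tau_*<1$. Numerically, $\tau_*\approx0.534$ and $\Gamma_*=\Gamma(\tau_*)\approx0.428$. The function
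$$\overline\Gamma(\tau)=\Gamma(\min(\tau,\tau_*))$$
is concave, non-decreasing, and at least $\Gamma$.

## 3. Performance Bounds for a General Dictionary

### 3.1. Splitting the Error Among the Atoms

Let $p$ be the density of $y$, and let $y_i=y-x_id_i$ be the measurement with atom $i$ removed. Since $p$ is a finite Gaussian mixture, $\nabla\ln p$ grows at most linearly. This justifies the integrations by parts below.

**Lemma 1.** *With $\zeta$ independent of $y_i$,*
$$\mathrm{MSE}(D)=\sum_iP_iT_i,\qquad T_i=\mathbb E\big[(1-\zeta^2)\ln p(y_i+\zeta a_i)\big].$$

**Proof.** The estimator is $\hat w=y+\nabla\ln p(y)$, and $\mathbb E\langle w,v\rangle=0$. Hence
$$\mathrm{MSE}(D)=\mathbb E\langle w,y-\hat w\rangle=-\sum_iP_i\,\mathbb E\big[\zeta\,\langle a_i,\nabla\ln p(y_i+\zeta a_i)\rangle\big].$$
Apply Stein's identity in $\zeta$. $\square$

For the rest of this section we fix $i$ and drop it from $a_i,P_i,\ell_i,\kappa_i$. Let $S'=S\setminus\{i\}$, $C=C_{S'}$ and $Y=y_i+\zeta a$. Let $p_0$ and $p_1$ be the densities of $y_i$ and $Y$. They are the mixtures over $S'$ of $\mathcal N(0,C)$ and $\mathcal N(0,C+aa^T)$, respectively, and
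$$p=(1-P)p_0+Pp_1.$$

### 3.2. A Bound for All Noise Levels

**Theorem 2.** *For every dictionary and all parameters $P_i,\sigma_i$,*
$$\mathrm{MSE}(D)\le\sum_iP_i\,\mathbb E\kappa_i\Big(2-P_i+\sqrt{\tfrac{2}{\pi e}}\,\ln\tfrac1{P_i}\Big).$$

**Proof.** Given $S'$, the pair $(\zeta,Y)$ is Gaussian, and
$$\mathbb E[\zeta|Y,S']=a^T(C+aa^T)^{-1}Y=\sqrt\kappa\,U,$$
where $U$ is standard Gaussian and independent of $S'$. The conditional variance of $\zeta$ is $1-\kappa$, so
$$\mathbb E[1-\zeta^2|Y,S']=\kappa(1-U^2). \tag{7}$$
Let $\Lambda_+$ and $\Lambda_-$ be the positive and negative parts of $\ln(p/p_1)$. Then $\ln p=\ln p_1+\Lambda_+-\Lambda_-$, and we bound the three contributions to $T_i$ in turn.

First, differentiating the mixture $p_1$ gives $-\langle a,\nabla\ln p_1(Y)\rangle=\mathbb E[\zeta|Y]$. By Stein's identity and Jensen's inequality,
$$\mathbb E[(1-\zeta^2)\ln p_1(Y)]=\mathbb E\big[\mathbb E[\zeta|Y]^2\big]\le\mathbb E\kappa.$$

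Second, $\Lambda_+\le(1-P)(p_0/p_1-1)_+$. The density of $\mathcal N(0,C+aa^T)$ is everywhere at least $\sqrt{1-\kappa}\ge1-\kappa$ times that of $\mathcal N(0,C)$. Hence
$$\mathbb E[(1-\zeta^2)\Lambda_+(Y)]\le(1-P)\int(p_0-p_1)_+\le(1-P)\,\mathbb E\kappa.$$

Third, $p\ge Pp_1$ gives $0\le\Lambda_-\le\ln(1/P)$. By (7),
$$\mathbb E[(\zeta^2-1)\Lambda_-(Y)]=\mathbb E[\kappa(U^2-1)\Lambda_-(Y)]\le\ln(1/P)\,\mathbb E\kappa\;\mathbb E(U^2-1)_+.$$
Finally, $\mathbb E(U^2-1)_+=\sqrt{2/(\pi e)}$. Add the three bounds and use Lemma 1. $\square$

**Corollary 3.** *With $P=\min_iP_i$, every dictionary satisfies, at every noise level,*
$$\mathrm{MSE}(D)\le\Big(2-P+\sqrt{\tfrac2{\pi e}}\,\ln\tfrac1P\Big)\,\mathrm{MSE}_o(D).$$

**Proof.** Combine Theorem 2 with (1). $\square$

For example, when $P=0.1$, no dictionary has an average gain-factor above $3.02$.

### 3.3. A Sharp Bound at Moderate Signal Strength

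Let $\tau_0\approx0.398$ be the positive solution of $e^{1/(2\tau)}=1+1/\tau$.

**Theorem 4.** *In the homogeneous model with $\rho=2\tau L$ and $\tau\le\tau_0$, every dictionary satisfies*
$$\mathrm{MSE}(D)\le k\Big(\Gamma(\tau)L+\tfrac14\ln(1+\rho)+\tfrac32\Big).$$
*By (5), the unitary dictionary attains the leading term as $P\to0$.*

**Proof.** Put $\psi(t)=\mathbb E[\ln p(y_i)-\ln p(y_i+ta)]$, so that $T_i=\mathbb E[(\zeta^2-1)\psi(\zeta)]$. Let $t_0=\tau^{-1/2}>1$. We treat $|\zeta|>t_0$ and $|\zeta|\le t_0$ separately.

We have $p\ge Pp_1$ and $\mathbb E\ln p(y_i)\le\mathbb E\ln p_0(y_i)$. Joint convexity of relative entropy then gives
$$\psi(t)\le L+\mathbb E\,\mathrm{KL}\big(\mathcal N(ta,C)\,\|\,\mathcal N(0,C+aa^T)\big)\le L+\tfrac12\ln(1+\rho)+\tfrac12t^2. \tag{8}$$
Here we used that the divergence equals $\frac12[\ln(1+\ell)+(t^2-1)\kappa]$, with $\ell\le\rho$.

Next, write $\psi(t)=\rho t^2/2-\chi(t)$, where $\chi(t)=\mathbb E[\phi_w(y_i+ta)-\phi_w(y_i)]$. This function is even and convex, and $\chi(0)=0$. Thus $\chi(t)/t$ is non-negative and non-decreasing for $t>0$, and so
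$$(t^2-1)\chi(t)\ge(t^2-1)|t|\,\chi(1).$$
Since $\tau\le\tau_0$, it follows that
$$\mathbb E\big[(\zeta^2-1)\chi(\zeta)\mathbf 1_{\{|\zeta|\le t_0\}}\big]\ge\chi(1)\sqrt{\tfrac2\pi}\Big(1-(1+t_0^2)e^{-t_0^2/2}\Big)\ge0.$$
To bound $T_i$ from above, we may therefore replace $\psi(\zeta)$ by $\tau L\zeta^2$ on $|\zeta|\le t_0$, and by the right side of (8) elsewhere. By (5), the terms containing $L$ add up to $\Gamma(\tau)L$. For the remaining terms, use $\mathbb E(\zeta^2-1)_+\le\frac12$ and $\mathbb E\zeta^4=3$. $\square$

## 4. The Hardest Dictionary in the Sparse Regime

A sequence of homogeneous models is in the *sparse regime* if
$$P\to0\qquad\text{and}\qquad PL\,\|D\|^2\to0. \tag{9}$$
For a tight frame, $\|D\|^2=m/n$, and the second condition reads $k\ln(m/k)=o(n)$. Repeated and nearly parallel atoms are allowed. When $\rho=2\tau L$, condition (9) makes the signal covariance $P\rho DD^T$ tend to zero, although the individual active atoms are far stronger than the noise. We first show that signals with small covariance hardly interfere.

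### 4.1. Additivity of Information

Two signals observed in the same noise interact through the part of each estimation error that the noise alone can predict. We measure this part by
$$\mathcal B(X)=\mathbb E\big|\mathbb E[\hat X-X\,|\,Z]\big|^2.$$

**Lemma 5.** *For each $\lambda\in(0,1)$ there is $\varepsilon>0$, independent of the dimension, with the following property. If $|X|^2\le R$ almost surely and $\mathbb EXX^T\preceq\varepsilon I$, then*
$$\int_0^1\mathcal B(tX)\,dt\le10\lambda R.$$

**Proof.** Take $\varepsilon$ from Lemma 10 in Appendix A. That lemma concerns convex functions with Lipschitz gradients, so we first approximate $\hat X$ by such a gradient. Write $\phi=\phi_X$ and $Y=X+Z$, and consider the Moreau envelope
$$\phi^\lambda(y)=\min_x\big\{\phi(y-\lambda x)+\tfrac\lambda2|x|^2\big\}.$$
It is convex, its gradient is the minimizer, and this gradient is $1/\lambda$-Lipschitz. Put $\tilde X=\nabla\phi^\lambda(Y)$. By convexity, for every $x$,
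$$\phi(Y-\lambda x)+\tfrac\lambda2|x|^2\ge\phi(Y)-\tfrac\lambda2|\hat X|^2+\tfrac\lambda2|x-\hat X|^2. \tag{10}$$
Take $x=\tilde X$. The left side is then at most its value at $x=\hat X$. Moreover, Jensen's inequality and (3) give
$$\mathbb E\phi(Y-\lambda\hat X)\le\mathbb E\phi(Y-\lambda X)\le\mathcal K((1-\lambda)X).$$
Consequently,
$$\Delta(X):=\mathbb E|\tilde X-\hat X|^2\le\frac2\lambda\Big(\mathcal K((1-\lambda)X)-\mathcal K(X)+\lambda\mathbb E|\hat X|^2\Big). \tag{11}$$

Let $h(t)=\mathcal K(tX)$. By the I-MMSE relation, $h'(t)=t\,\mathbb E|\mathbb E[X|tX+Z]|^2$. On $[0,1]$ this is non-decreasing and at most $R$. Applied to $tX$, inequality (11) gives $\Delta(tX)\le2[h'(t)-h'((1-\lambda)t)]$. Hence
$$\int_0^1\Delta(tX)\,dt\le2[h(1)-h(1-\lambda)]\le2\lambda R. \tag{12}$$

Now let $f(z)=\mathbb E\phi^\lambda(X+z)$, which is convex with a $1/\lambda$-Lipschitz gradient. Since $|\nabla\phi|\le\sqrt R$, we have $f\le\phi+R$. By Jensen's inequality,
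$$\mathbb E\phi(2Z)\le\ln\mathbb Ee^{3|X|^2/2}\le3R/2.$$
By (10), $\mathbb Ef(Z)\ge\mathcal K(X)-R/2\ge-R/2$. Integration by parts and convexity therefore give
$$\mathbb E\operatorname{tr}\nabla^2f(Z)=\mathbb E\langle Z,\nabla f(Z)\rangle\le\mathbb Ef(2Z)-\mathbb Ef(Z)\le3R.$$

Finally, let $r(z)=\mathbb E\nabla\phi(X+z)-\mathbb EX$. This is a bounded smooth gradient field, and $r(Z)=\mathbb E[\hat X-X|Z]$. It has mean zero, and $\mathbb E\,r(Z)r(Z)^T\preceq\mathbb EXX^T\preceq\varepsilon I$. Lemma 10 yields
$$\mathcal B(X)=\mathbb E\langle r(Z),\nabla f(Z)\rangle+\mathbb E\langle r(Z),\hat X-\tilde X\rangle\le\tfrac14\mathcal B(X)+3\lambda R+\tfrac14\mathcal B(X)+\Delta(X).$$
Thus $\mathcal B(X)\le6\lambda R+2\Delta(X)$. The same holds for $tX$ with $0<t\le1$, and (12) completes the proof. $\square$

**Theorem 6.** *For each $\delta>0$ there is $\varepsilon>0$, independent of the dimension, with the following property. If $X_1,X_2$ are independent, centered and square-integrable, and $\operatorname{Cov}(X_1)\preceq\varepsilon I$, then*
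$$0\le\mathcal I(X_1)+\mathcal I(X_2)-\mathcal I(X_1+X_2)\le\delta\sqrt{\mathbb E|X_1|^2\;\mathbb E|X_2|^2}.$$

**Proof.** By the chain rule, the middle expression equals $I(X_1;X_2|X_1+X_2+Z)$, so it is non-negative.

For the upper bound we use a projection argument, as in proofs of Stam's inequality [13]. With one common noise $Z$, put
$$e_j=Z-\mathbb E[Z|X_j+Z],\qquad e=Z-\mathbb E[Z|X_1+X_2+Z].$$
Then $\mathbb E|e_j|^2=\mathcal M(X_j)$ and $\mathbb E|e|^2=\mathcal M(X_1+X_2)$. The vector $e_1$ is orthogonal to all functions of $(X_1+Z,X_2)$, and hence to all functions of $X_1+X_2+Z$. So $\mathbb E\langle e,e_1\rangle=\mathcal M(X_1)$, and likewise for $e_2$. Expanding $\mathbb E|e-e_1-e_2|^2\ge0$ gives
$$\mathcal M(X_1)+\mathcal M(X_2)-\mathcal M(X_1+X_2)\le2\,\mathbb E\langle e_1,e_2\rangle\le2\sqrt{\mathcal B(X_1)\,\mathbb E|X_2|^2}.$$
The last step holds because $e_1$ and $e_2$ are independent given $Z$. Centering has not been used so far.

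Apply this to $tX_1,tX_2$ and integrate as in (2). If $X_1$ satisfies the assumptions of Lemma 5, we obtain
$$\mathcal I(X_1)+\mathcal I(X_2)-\mathcal I(X_1+X_2)\le2\sqrt{10\lambda R\,\mathbb E|X_2|^2}. \tag{13}$$

For a general $X_1$, stack $N$ independent copies of $(X_1,X_2)$. This multiplies every information and energy by $N$, and preserves the covariance bound. Replace the first stacked vector by zero whenever its squared norm exceeds $R=2N\mathbb E|X_1|^2$. Its second-moment matrix can only decrease. By the law of large numbers in $L^1$, the mean-square change is $o(N)$. By (4), the informations also change by $o(N)$. Apply (13), divide by $N$, and let $N\to\infty$. This proves the claim with $\delta=9\sqrt\lambda$. $\square$

### 4.2. The Error Curve of an Arbitrary Dictionary

Consider a sequence satisfying (9). For a symmetric square-integrable scalar $\xi$ and $q\le P$, define
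$$V(\xi,q)=\sqrt{2L}\sum_ib_i\xi_id_i.$$
Here the $b_i$ are $\mathrm{Bernoulli}(q)$, the $\xi_i$ are copies of $\xi$, and all are independent. When $\rho=2\tau L$, the signal is $w=V(\sqrt\tau\zeta,P)$. Write $\pm t$ for $t$ times a uniform random sign, and put
$$\Phi(s)=\frac{\mathcal I\big(V(\pm\sqrt s,P)\big)}{kL}.$$
By the I-MMSE relation, $\Phi$ is concave, non-decreasing and $1$-Lipschitz, with $\Phi(0)=0$. The entropy of the coefficients is at most $k(L+1+\ln2)$, so $\Phi\le1+o(1)$.

**Proposition 7.** *For every fixed $\xi$,*
$$\frac{\mathcal I(V(\xi,P))}{kL}=\mathbb E\,\Phi(\xi^2)+o(1).$$

**Proof.** Suppose first that $|\xi|$ is uniform on a list $t_1,\dots,t_J$, with repetitions allowed. Let $V_j=V(\pm t_j,P/J)$ be independent.

After division by $\sqrt{2L}$, the coefficients of $d_i$ in $\sum_jV_j$ and in $V(\xi,P)$ are bounded and symmetric. Their laws are within $O(P^2)$ in total variation. Couple them optimally and multiply both by a common random sign, independently for each $i$. The differences are then independent and centered, so
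$$\mathbb E\Big|V(\xi,P)-\sum_jV_j\Big|^2=O(LmP^2)=o(kL).$$
Each $V_j$ has energy $O(kL)$, and its covariance tends to zero by (9). Using (4), and then Theorem 6 a total of $J-1$ times, we get
$$\mathcal I(V(\xi,P))=\sum_j\mathcal I\big(V(\pm t_j,P/J)\big)+o(kL). \tag{14}$$
The special case $t_1=\dots=t_J=t$ shows that
$$\mathcal I\big(V(\pm t,P/J)\big)=\frac{kL}J\,\Phi(t^2)+o(kL).$$
Substituting this into (14) proves the claim for such $\xi$.

A general $\xi$ is an $L^2$-limit of variables of this form. Both sides of the claim are $L^2$-continuous in $\xi$, uniformly along the sequence. For the left side this follows from (2) and (4), and for the right side from the Lipschitz bound on $\Phi$. $\square$

**Theorem 8.** *Consider a sequence of homogeneous models satisfying (9), with $\rho=2\tau L$.*

1. *Every subsequence has a further subsequence along which, for all $\tau>0$,*
$$\frac{\mathrm{MSE}(D)}{kL}\to\int\Gamma(\theta\tau)\,\mu(d\theta),$$
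*where $\mu$ is a probability measure on $[0,\infty)$ with mean at most one.*
2. *For each $\tau>0$, we have $\limsup\mathrm{MSE}(D)/(kL)\le\overline\Gamma(\tau)$. For each $\tau$, some sequence satisfying (9) attains equality. Unitary dictionaries attain it if and only if $\tau\le\tau_*$.*
3. *$\mathrm{MSE}_o(D)=(1+o(1))k$. Hence the largest average gain-factor in this regime is $(\overline\Gamma(\tau)+o(1))L$.*

**Proof.** For the first claim, pass to a subsequence on which $\Phi$ converges pointwise. The limit $\Phi_\infty$ is concave and non-decreasing, and $0\le\Phi_\infty(s)\le\min(s,1)$. With the measure $\nu=-\Phi_\infty''$ on $(0,\infty)$, we have
$$\Phi_\infty(s)=\int\min(s,u)\,\nu(du),\qquad\int\nu(du)\le1,\qquad\int u\,\nu(du)\le1.$$
Let $\mu$ be the image of $u\,\nu(du)$ under $u\mapsto1/u$, with any missing mass placed at zero. Then $\mu$ has mean at most one, and $\Phi_\infty(s)=\int\min(\theta s,1)\,\mu(d\theta)$. Proposition 7 and dominated convergence give
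$$\frac{\mathcal I(w)}{kL}\to\mathbb E\,\Phi_\infty(\tau\zeta^2)=\int\Psi(\theta\tau)\,\mu(d\theta). \tag{15}$$
The left side is concave in $\tau$ and the limit is differentiable, so the derivatives converge as well. Multiplying them by $2\tau$ proves the first claim.

For the second claim, Jensen's inequality gives
$$\int\Gamma(\theta\tau)\,\mu(d\theta)\le\int\overline\Gamma(\theta\tau)\,\mu(d\theta)\le\overline\Gamma(\tau).$$
By (5), unitary dictionaries attain this value exactly when $\tau\le\tau_*$.

For larger $\tau$, fix $\theta\in(0,1)$ and let $m=\lceil1/(PL^2)\rceil$. Take
$$d_i=\sqrt\theta\,u_i+\sqrt{1-\theta}\,u_0,$$
with $u_0,\dots,u_m$ orthonormal. Then $\|D\|^2\le m$, so (9) holds, and $k\sim L^{-2}$. The coordinates of $y$ along $u_1,\dots,u_m$ form a unitary model with parameter $\theta\tau$. The coordinate along $u_0$ adds at most
$$H(|S|)+\tfrac12\mathbb E\ln(1+\rho|S|)=O(k\ln L)$$
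to the information. Here we used that a non-negative integer variable of mean $k\to0$ has entropy $O(k\ln(1/k))$. By (6), equation (15) holds for all $\tau$, with $\mu$ the point mass at $\theta$. The limiting error is therefore $\Gamma(\theta\tau)$. For a given $\tau>\tau_*$, choose $\theta=\tau_*/\tau$.

For the third claim, Cauchy–Schwarz gives $1-\kappa_i\le1/\ell_i\le d_i^TC_{S\setminus\{i\}}d_i/\rho$. The mean of the last expression is at most $1/\rho+P\|D\|^2$, which tends to zero. Now use (1). $\square$

### 4.3. The Bounds – A Summary

The table gives the largest limiting value of $\mathrm{MSE}(D)/(kL)$ in the homogeneous model, as $P\to0$.

| Dictionaries | Signal strength | Largest value |
|---|---|---|
| Sparse regime (9) | any fixed $\tau$ | exactly $\Gamma(\min(\tau,\tau_*))$ |
| All | fixed $\tau\le\tau_0$ | exactly $\Gamma(\tau)$ |
| All | supremum over all $\rho$ | between $\Gamma_*\approx0.428$ and $\sqrt{2/(\pi e)}\approx0.484$ |

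We have not closed the gap in the last row. A sequence exceeding $\Gamma_*$ would have to leave either the sparse regime or the scale $\rho=O(L)$. Theorems 2 and 4 are non-asymptotic. Theorems 6 and 8 rely on a compactness argument, and we give no convergence rate for them.

## 5. Summary and Conclusions

We have compared the average MMSE denoising error of a general dictionary with that of a unitary one. The average gain-factor over the oracle has a bound that depends only on the smallest atom probability, with a leading constant about 13% above the unitary peak. In the sparse regime, interference between atoms disappears to leading order. The geometry of the dictionary then only shifts and averages the unitary error curve, so the scalar shrinkage studied in [1] determines the exact worst case. Whether $\Gamma_*$ is also the worst case without any restriction remains open.

## Appendix A – Two Lemmas on Convex Functions

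The first lemma is a technical tool in the spirit of the noise-sensitivity theorem of Benjamini, Kalai and Schramm [14]. The mean Hessian takes the place of the influences, as in [15]. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance.

**Lemma 9.** *For each $\delta>0$ there is $\eta>0$, independent of the dimension, with the following property. If $f$ is convex with a $1$-Lipschitz gradient, and $\mathbb E\nabla^2f(Z)\preceq\eta I$, then*
$$\operatorname{Var}\nabla f(Z)\le\delta\,\mathbb E\operatorname{tr}\nabla^2f(Z).$$

**Proof.** Take any sequence of such functions with $\eta\to0$ and $N=\mathbb E\operatorname{tr}\nabla^2f(Z)>0$. We must show that $\operatorname{Var}\nabla f(Z)/N\to0$. Below, $o(1)$ refers to this sequence, with all other parameters fixed.

For random symmetric matrices, put $\langle A,B\rangle=\mathbb E\operatorname{tr}(AB)/N$, and let $\|\cdot\|$ be the associated norm. The matrix $H=\nabla^2f(Z)$ satisfies $0\preceq H\preceq I$, so $\|H\|\le1$. Let $H_j$ be its Hermite component of degree $j$. This is the Hessian of the degree-$(j+2)$ component of $f$, and
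$$\frac{\operatorname{Var}\nabla f(Z)}N=\sum_{j\ge0}\frac{\|H_j\|^2}{j+1}.$$
It suffices to show that $\|H_j\|\to0$ for each $j$. We have $\|H_0\|^2\le\eta$. Fix $j\ge1$ and assume the claim for all lower degrees. Constants $C$ below depend only on $j$.

Let $W,Z'$ be independent copies of $Z$. For $\alpha^2+\beta^2<1$, define
$$H^{\alpha,\beta}=\mathbb E\Big[\nabla^2f\big(\alpha Z+\beta W+\sqrt{1-\alpha^2-\beta^2}\,Z'\big)\,\Big|\,Z,W\Big]=\sum_{a,b\ge0}\alpha^a\beta^bH_{a,b}.$$
Then $0\preceq H^{\alpha,\beta}\preceq I$. By the Hermite addition formula, the $H_{a,b}$ are orthogonal, and $\|H_{a,b}\|^2=\binom{a+b}b\|H_{a+b}\|^2$. In particular,
$$Q:=H_{j-1,1}=\sum_lW_l\,\partial_lH_j(Z)\qquad\text{satisfies}\qquad\|Q\|^2=j\|H_j\|^2.$$

Fix $0<\alpha\le1/4$. Among the pairs with $b\ge1$ and $a+b\ge j$, the exponent $a+2b$ is smallest only at $(j-1,1)$. The induction hypothesis therefore gives
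$$\big\|H^{\alpha,\pm\alpha^2}-H^{\alpha,0}\mp\alpha^{j+1}Q\big\|\le C\alpha^{j+2}+o(1). \tag{A-1}$$
Let $\Pi$ be the spectral projector of $H^{\alpha,0}$ onto the eigenvalues above $\alpha^{2j+4}$, and let $\Pi'=I-\Pi$. Both depend only on $Z$. Since $\mathbb E\operatorname{tr}H^{\alpha,0}=N$,
$$\|\Pi\|\le\alpha^{-(j+2)},\qquad\|\Pi'H^{\alpha,0}\Pi'\|\le\alpha^{j+2}. \tag{A-2}$$

*The block $\Pi'Q\Pi'$.* The matrices $A^\pm=\Pi'H^{\alpha,\pm\alpha^2}\Pi'$ are positive semidefinite, so $\|A^+-A^-\|\le\|A^++A^-\|$. By (A-1) and (A-2), they are within $C\alpha^{j+2}+o(1)$ of $\pm\alpha^{j+1}\Pi'Q\Pi'$. Hence
$$\|\Pi'Q\Pi'\|\le C\alpha+o(1). \tag{A-3}$$

*The block $\Pi Q\Pi$.* Let $A=\Pi(H^{\alpha,\alpha^2}-H^{\alpha,0})\Pi$, so that $-\Pi\preceq A\preceq\Pi$. For real $u$ and small $\gamma>0$, positivity and averaging over $W$ give
$$|\langle A,H^{\gamma,u\gamma}\rangle|\le\langle\Pi,H^{\gamma,u\gamma}\rangle=\langle\Pi,H^{\gamma,0}\rangle\le\alpha^{-(j+2)}\gamma^j+o(1).$$
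Take any subsequence on which the bounded numbers $\langle A,H_{j-b,b}\rangle$ converge, with limits $c_0,\dots,c_j$. Pass to the limit, divide by $\gamma^j$, and let $\gamma\to0$. Terms of degree below $j$ vanish by induction, and terms of higher degree are $O(\gamma^{j+1})$ before the division. We obtain
$$\Big|\sum_{b=0}^jc_bu^b\Big|\le\alpha^{-(j+2)}\qquad\text{for all real }u.$$
A bounded polynomial is constant, so $c_1=0$. Thus $\langle A,Q\rangle\to0$. By (A-1),
$$\|\Pi Q\Pi\|^2\le C\alpha+o(1). \tag{A-4}$$

*The remaining blocks.* Given $Z$, write $Q_{pq}=\sum_l\Theta_{pql}W_l$ in an orthonormal basis that diagonalizes $\Pi$. The tensor $\Theta$ is a third derivative, so it is symmetric in all three indices. Of any three basis vectors, two lie in the range of $\Pi$ or two lie in the range of $\Pi'$. Consequently, by (A-3) and (A-4),
$$\|Q\|^2\le3\|\Pi Q\Pi\|^2+3\|\Pi'Q\Pi'\|^2\le C\alpha+o(1).$$
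Since $\alpha$ is arbitrary, $\|H_j\|\to0$. $\square$

**Lemma 10.** *For each $\lambda\in(0,1)$ there is $\varepsilon>0$, independent of the dimension, with the following property. Let $f$ be convex with a $1/\lambda$-Lipschitz gradient. Let $r$ be a bounded smooth gradient field with $\mathbb E\,r(Z)=0$ and $\mathbb E\,r(Z)r(Z)^T\preceq\varepsilon I$. Then*
$$\mathbb E\langle r(Z),\nabla f(Z)\rangle\le\tfrac14\mathbb E|r(Z)|^2+\lambda\,\mathbb E\operatorname{tr}\nabla^2f(Z).$$

**Proof.** Take $\eta$ from Lemma 9 with $\delta=\lambda^2/2$, and put $\varepsilon=\eta\lambda^3/8$. Choose coordinates in which $M=\mathbb E\nabla^2f(Z)$ is diagonal. The set $J=\{i:M_{ii}>\eta\}$ has at most $\operatorname{tr}M/\eta$ elements.

Let $\bar f$ be the Gaussian average of $f$ over the coordinates in $J$. Lemma 9 applies to $\lambda\bar f$ and gives $\operatorname{Var}\nabla\bar f(Z)\le\frac\lambda2\operatorname{tr}M$. Since $r$ is centered,
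$$\mathbb E\langle r,\nabla\bar f\rangle\le\tfrac14\mathbb E|r|^2+\tfrac\lambda2\operatorname{tr}M. \tag{A-5}$$

Write $r=\nabla u$, and let $u_\nu,f_\nu$ be the coefficients of $u,f$ in the orthonormal Hermite basis. Then
$$\mathbb E\langle r,\nabla(f-\bar f)\rangle=\sum_\nu|\nu|\,u_\nu f_\nu,$$
where the sum runs over the multi-indices that involve a coordinate in $J$. Only $|\nu|\ge2$ contributes, because $\mathbb Er=0$. Over these multi-indices,
$$\sum u_\nu^2\le\sum_{i\in J}\mathbb Er_i^2\le\frac\varepsilon\eta\operatorname{tr}M,\qquad\sum|\nu|^2f_\nu^2\le2\,\mathbb E\operatorname{tr}\big[(\nabla^2f)^2\big]\le\frac2\lambda\operatorname{tr}M.$$
By Cauchy–Schwarz, $\mathbb E\langle r,\nabla(f-\bar f)\rangle\le\frac\lambda2\operatorname{tr}M$. Adding (A-5) completes the proof. $\square$
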